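\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sig}{\sigma}
\newcommand{\lam}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\epsilon}

\title{Short proofs for structure learning of\\ general and antiferromagnetic graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresler, Gamarnik, and Shah~\cite{BGS} proved that statistical algorithms need $\Omega(p^{d/2})$ steps to learn a graphical model with $p$ nodes and maximum degree $d$. Their proof rests on the statistical dimension theorem of Feldman et al.~\cite{FGRVX}. We give a self-contained proof, of the slightly stronger bound $\Omega(p^{(d+1)/2})$, that consists of one coupling and one use of the Cauchy--Schwarz inequality. It involves no statistical dimension, no simulation of one oracle by another, and no information theory.

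We also give a short proof of their second main result, that sufficiently repelling Ising models can be learned in time $\widetilde O(p^{2+\al})$. The algorithm is theirs. Our analysis uses one lemma and one tail bound, and it improves the factor $(2e^h)^{4d}$ in the sample complexity to $(2e^h)^{2d}$.
\end{abstract}

\section{Introduction}

The graph of an undirected graphical model records which variables interact directly. Structure learning is the task of recovering this graph from independent samples. When there are $p$ nodes, each with at most $d$ neighbors, a search over neighborhoods solves the problem for nondegenerate models in time $\widetilde O(p^{d+2})$~\cite{BMS}.

Bresler, Gamarnik, and Shah~\cite{BGS} established two main results on the cost of this task: a lower bound for general models, and a faster algorithm for repelling ones. This paper proves both from first principles. The two proofs are independent, and a reader interested in the lower bound can go directly to Section~\ref{sec:stat}.

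\subsection{Hardness of general graphical models}

The lower bound of~\cite[Theorem~1.1]{BGS} concerns unbiased statistical algorithms, which observe one adaptively chosen bit of each fresh sample. Its proof computes the correlations within a family of ``soft parity'' distributions, deduces a bound on their statistical dimension, and invokes a theorem of Feldman et al.~\cite{FGRVX}. The real difficulty, which is the adaptivity of the algorithm, is handled inside that theorem.

\medskip\noindent
\textbf{Question 1:} Can adaptivity be handled directly, with no general lower bound machinery?
\medskip

It can, by a union bound. In Section~\ref{sec:stat} we prove the following.

\begin{theorem}\label{t:stat}
Let $d\ge1$ and $p\ge d+2$. Suppose that a possibly randomized unbiased statistical algorithm learns the graph of every binary graphical model on $p$ nodes of maximum degree $d$ with probability at least $2/3$. Then its number of queries, and hence of computation steps, is at least
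\[
\frac13\binom{p}{d+1}^{1/2}\ \ge\ \frac13\Big(\frac{p}{d+1}\Big)^{(d+1)/2}.
\]
This holds even if the model is promised to be a soft parity of any given strength $c>0$.
\end{theorem}

The idea is to run the algorithm on all the hard models, and on the uniform distribution, using the same random numbers. Each query separates, in expectation, only a small fraction of these runs from the uniform run. Among the runs that never separate, at most one gives the right answer.

\subsection{Earlier lower bound arguments}

Comparing with a reference run and exploiting the orthogonality of parities goes back to Kearns~\cite{Kearns} and Blum et al.~\cite{BFJKMR}; Sz\"or\'enyi~\cite{Szorenyi} gave a particularly short version. These arguments treat an adversarial oracle, which is free to round its answers to the reference value. An oracle that answers from real samples has no such freedom. One remedy is to simulate it by an adversarial oracle, as in~\cite{BD,FGRVX,SVW}. Yang~\cite{Yang} proved lower bounds for learning concept classes from an equivalent ``honest'' oracle.

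A second approach is information-theoretic. Shamir~\cite{Shamir} showed that finding one biased coordinate among $N$ independent ones takes $\Omega(N)$ one-bit observations. Acharya et al.~\cite{ACST} treat general orthonormal perturbations. The shortest earlier route to Theorem~\ref{t:stat} that we know of applies these methods to parities: expand the relative entropy of the transcript by the chain rule, bound each term by a $\chi^2$-divergence, sum with Bessel's inequality, and finish with Pinsker's inequality. This gives more than Theorem~\ref{t:stat}, namely a bound linear in the number of parities. For completeness, Proposition~\ref{p:linear} gives an elementary version of that bound too.

Closest in form to our proof is the hybrid argument of Cheu and Ullman~\cite{CU}, which gives a square-root bound for sparse parities against pan-private algorithms. They control each hybrid step by a mutual information inequality. The same pattern of summing over queries and averaging over instances appears in the quantum search bound of Bennett et al.~\cite{BBBV}. The ingredients of our proof are thus classical. Our observation is that for the unbiased oracle each step is just a comparison of two coins, and that this already yields the whole theorem of~\cite{BGS}.

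\subsection{Repelling models}

The second main result of~\cite{BGS} concerns the antiferromagnetic Ising model with repulsion $\beta$ and external fields bounded by $h$. The algorithm conditions a few nodes to be zero and compares an empirical conditional probability with a threshold. The original analysis first counts the samples that survive the conditioning, and then bounds the error in a ratio of two empirical frequencies.

\medskip\noindent
\textbf{Question 2:} Is it necessary to estimate these conditional probabilities?
\medskip

It is not. Once the denominator is cleared, each comparison asks only for the sign of a sum of i.i.d.\ variables.

\begin{theorem}[Informal]
If $\beta\ge(d+2-\al)(h+\ln2)$ for an integer $0\le\al\le d$, then the graph can be learned from $n=O\big((\al+1)(2e^h)^{2d+2}\log p\big)$ samples in time $O(np^{2+\al})$.
\end{theorem}

The formal version, Theorem~\ref{t:weak}, contains Theorem~3.7 and Proposition~3.2 of~\cite{BGS}. Algorithms whose exponent of $p$ does not depend on $d$ are now known for general bounded-degree Ising models~\cite{Bresler,VMLC,KM}. Their analyses are longer, and their stated sample bounds grow with the interaction strength, whereas the bound here is uniform in $\beta$.

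\section{Learning a hard-core model}\label{sec:hc}

We first illustrate, in the easiest case, how revealing nodes one at a time replaces the partition function estimates of~\cite{BGS}. Throughout, $G=(V,E)$ has $p$ nodes and maximum degree at most $d$, and $\partial a$ is the set of neighbors of $a$.

The hard-core model with fugacity $\lam>0$ gives the indicator vector $\sig\in\{0,1\}^p$ of each independent set a probability proportional to $\lam^{|\sig|}$. The algorithm \textsc{simpleHC} of~\cite{BGS} outputs the pairs $\{a,b\}$ for which no sample has $\sig_a=\sig_b=1$.

\begin{proposition}
With $n\ge3\lam^{-2}(1+\lam)^{2d+2}\ln p$ samples, \textsc{simpleHC} outputs $E$ with probability at least $1-1/p$, in time $O(np^2)$.
\end{proposition}

\begin{proof}
Every edge is output, so consider a non-edge $\{a,b\}$. Whatever the values of other nodes, a node is zero with conditional probability at least $1/(1+\lam)$. Hence all of $\partial a\cup\partial b$ is zero with probability at least $(1+\lam)^{-2d}$. Given this, $\sig_a=\sig_b=1$ with probability $\lam^2/(1+\lam)^2$. The pair is therefore output with probability at most $\exp(-n\lam^2(1+\lam)^{-2d-2})\le p^{-3}$, and there are fewer than $p^2$ pairs.
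\end{proof}

\section{Learning antiferromagnetic Ising models}\label{sec:anti}

We use the parametrization of~\cite{BGS}:
\begin{equation}\label{e:model}
\P(\sig)\propto\exp\Big(-\beta\sum_{\{i,j\}\in E}\sig_i\sig_j+\sum_{i\in V}h_i\sig_i\Big),\qquad \sig\in\{0,1\}^p,
\end{equation}
where $\beta>0$ and $|h_i|\le h$. Put $\lam=e^h\ge1$ and $B_k=1+2^k\lam^{k+1}$, so that
\begin{equation}\label{e:B}
2\le B_k\le(2\lam)^{k+1}\qquad(k\ge0).
\end{equation}

\subsection{Strong repulsion}

All that we need about the model is the next lemma, a conditional form of~\cite[Lemma~3.3]{BGS}. With $F=\{\sig_b=1\}$, it shows that pairwise statistics tell edges from non-edges when $\beta$ is large.

\begin{lemma}\label{l:local}
Let $F$ be an event that prescribes the values of a set of nodes not containing $a$.
\begin{enumerate}
\item[(i)] We always have $\P(\sig_a=0\mid F)\ge1/(2\lam)$.
\item[(ii)] If $F$ sets a neighbor of $a$ to one, then $\P(\sig_a=1\mid F)\le(1+e^{\beta-h})^{-1}$.
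\item[(iii)] If $F$ sets no neighbor of $a$ to one and leaves at most $k$ of them unspecified, then $\P(\sig_a=1\mid F)\ge1/B_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Switching $\sig_a$ from zero to one multiplies the probability of a configuration by $\exp(h_a-\beta\sum_{u\in\partial a}\sig_u)$. This factor is always at most $\lam$, which gives (i) since $1+\lam\le2\lam$. It is at most $e^{h-\beta}$ if some neighbor is one, which gives (ii). It is at least $1/\lam$ if all neighbors are zero. So for (iii), let $Q$ be the set of unspecified neighbors and apply (i) to its nodes one at a time:
\[
\P(F,\sig_a=0)\le(2\lam)^k\,\P(F,\sig_a=0,\sig_Q=0)\le(2\lam)^k\lam\,\P(F,\sig_a=1).\qedhere
\]
\end{proof}

\subsection{Weak repulsion}

For smaller $\beta$, the algorithm of~\cite{BGS} restores the gap between (ii) and (iii) by conditioning up to $\al$ nodes to be zero. We write it with denominators cleared.\footnote{The pseudocode and the informal statement in~\cite{BGS} relate $\al$ to $\beta$ using $d$ where the formal Theorem~3.7 has $d+2$. We follow the formal theorem and treat $\al$ as an input. Conditioning events that no sample satisfies are ignored.}

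\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm} \textsc{WeakRepelling}

Input: $\beta,h,d,\al$ and samples $\sig^{(1)},\dots,\sig^{(n)}$.

1: Set $\delta=1/(4B_{d-\al})$ and $\tau=(1+e^{\beta-h})^{-1}+\delta$.

2: For all $a<b$ and all $W\subseteq V\setminus\{a,b\}$ with $|W|\le\al$, compute
\[
T_{a,b,W}=\sum_{j=1}^n\ind\{\sig^{(j)}_b=1,\ \sig^{(j)}_W=0\}\,\big(\sig^{(j)}_a-\tau\big).
\]
3: Output the pairs $\{a,b\}$ such that $T_{a,b,W}\le0$ for all these $W$.
}}
\medskip

\begin{theorem}\label{t:weak}
Let $0\le\al\le d$ be an integer, and suppose that the model~\eqref{e:model} has $\beta\ge(d+2-\al)(h+\ln2)$. Given
\[
n\ge112\,(\al+3)\,(2e^h)^{2d+2}\ln p
\]
i.i.d.\ samples, \textsc{WeakRepelling} outputs $E$ with probability at least $1-1/p$. Its run-time is $O(np^{2+\al})$.
\end{theorem}

\begin{proof}
The hypothesis gives $e^{\beta-h}\ge4(B_{d-\al}-1)\ge2B_{d-\al}$, so $\tau\le3\delta<1$. For a triple $(a,b,W)$, write $F=\{\sig_b=1,\sig_W=0\}$ and $q=\P(\sig_a=1\mid F)$. If $\{a,b\}$ is an edge, then $q\le\tau-\delta$ for every $W$, by Lemma~\ref{l:local}(ii). If it is not, fix one set $W$ of $\min\{\al,|\partial a|\}$ neighbors of $a$; then $q\ge4\delta\ge\tau+\delta$ by Lemma~\ref{l:local}(iii). The output is correct if $T_{a,b,W}$ has the sign of $q-\tau$ for each of these triples. There are at most $p^{2+\al}$ of them, so it is enough to show that each fails with probability at most $p^{-\al-3}$.

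Fix one such triple, and let $\Delta=|q-\tau|\ge\delta$ and $\mu=\Delta\,\P(F)$. Apply Lemma~\ref{l:local}(i) to the nodes of $W$, then (iii) to $b$, and use~\eqref{e:B}:
\[
\mu\ge\frac{1}{4B_{d-\al}}\cdot\frac1{(2\lam)^{\al}B_d}\ge\frac1{4(2\lam)^{2d+2}}.
\]
Let $Y=\pm\ind_F\cdot(\sig_a-\tau)$, with the sign chosen so that $\E Y=-\mu$. Since $|Y|\le1$ and $q+\tau\le\Delta+2\tau\le7\Delta$, we have $\E Y^2\le\E|Y|\le(q+\tau)\P(F)\le7\mu$. Now use Chernoff's method. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{Y/14}\le1-\mu/28$, so the triple fails with probability
\[
\P(Y_1+\dots+Y_n\ge0)\le\big(\E e^{Y/14}\big)^n\le e^{-n\mu/28}\le p^{-\al-3},
\]
where $Y_j$ is the value of $Y$ on the $j$th sample.

Finally, a triple with $|W|=i$ costs $O(n(i+1))$ operations, and $\sum_{i\le\al}(i+1)\binom pi\le2e\,p^\al$. This gives the run-time.
\end{proof}

\section{Statistical algorithms and proof of Theorem~\ref{t:stat}}\label{sec:stat}

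Configurations now lie in $\mathcal X=\{-1,+1\}^p$. We write $U$ for the uniform distribution on $\mathcal X$, and $D(f)$ for the mean of a function $f$ under a distribution $D$.

\subsection{The oracle model}

The model is that of~\cite{FGRVX} and~\cite[Section~4.1]{BGS}.

\begin{definition}[Unbiased statistical algorithm]
The algorithm accesses the unknown distribution $D$ only through queries $f:\mathcal X\to\{0,1\}$. Each query is answered by $f(x)$ for a fresh sample $x\sim D$. The queries and the output may depend arbitrarily on earlier answers and on the algorithm's own coins.
\end{definition}

In other words, the answer to $f$ is a coin toss with bias $D(f)$. An algorithm with a budget of $m$ queries can be assumed to make exactly $m$, by adding dummy queries.

\subsection{Soft parities and the coupling}

We use the hard family of~\cite{BGS}, on sets of size $d+1$ rather than $d$. Let $S$ range over the $N=\binom p{d+1}$ subsets of $[p]$ of size $d+1$, and let $\chi_S(x)=\prod_{i\in S}x_i$. These functions are orthonormal under $U$. Fix $c>0$, put $\theta=\tanh c\in(0,1)$, and define
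\begin{equation}\label{e:parity}
P_S(x)=\frac{\exp(c\,\chi_S(x))}{2^p\cosh c}=2^{-p}\big(1+\theta\chi_S(x)\big).
\end{equation}
The graph $K_S$ of this model is the clique on $S$, with all other nodes isolated. Indeed, nodes outside $S$ are independent of everything else, while two nodes $i,j\in S$ have, given the rest, the non-product law $(1\pm\theta x_ix_j)/4$. So the graphs $K_S$ are distinct and have maximum degree $d$.

The following estimate is the standard calculation behind Lindsey's lemma.

\begin{lemma}\label{l:one}
Every query $f$ satisfies $\sum_S|P_S(f)-U(f)|\le\sqrt N$.
\end{lemma}

\begin{proof}
By~\eqref{e:parity}, $P_S(f)-U(f)=\theta\,U(f\chi_S)$. Let $s_S=\pm1$ be its sign, and put $g=\sum_Ss_S\chi_S$. The sum in question is $\theta\,U(fg)\le\sqrt{U(g^2)}=\sqrt N$, by Cauchy--Schwarz and orthonormality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stat}]
Let the algorithm make $m$ queries, and let $\pi_S$ be the probability that it outputs $K_S$ when $D=P_S$. Take independent uniform variables $R_1,\dots,R_m$ in $[0,1]$. For any $D$, answering the $t$th query $f$ by $\ind\{R_t<D(f)\}$ reproduces the oracle exactly. Run the algorithm in this way on $U$ and on every $P_S$, with the same $R_1,\dots,R_m$ and the same internal coins. Let $f_1,\dots,f_m$ be the queries, and $\widehat G$ the output, of the run on $U$.

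The run on $P_S$ is identical to the run on $U$ unless some $R_t$ falls between $U(f_t)$ and $P_S(f_t)$. The query $f_t$ is determined by the coins and $R_1,\dots,R_{t-1}$, so it is independent of $R_t$. A union bound therefore gives
\[
\pi_S\le\P(\widehat G=K_S)+\sum_{t=1}^m\E\,\big|P_S(f_t)-U(f_t)\big|.
\]
Neither $\widehat G$ nor $f_t$ depends on $S$. Summing over $S$ and applying Lemma~\ref{l:one}, we get
\begin{equation}\label{e:main}
\sum_S\pi_S\le1+m\sqrt N.
\end{equation}
The left side is at least $2N/3$, and $N\ge3$, so $m\ge\sqrt N/3$. The second form of the bound follows from $\binom pk\ge(p/k)^k$.
\end{proof}

The proof of~\eqref{e:main} works unchanged for sets of any size $k\ge2$, with $N=\binom pk$. Taking $k=d$ gives the $\Omega(p^{d/2})$ bound for exactly the family used in~\cite{BGS}.

We close with the linear bound mentioned in the introduction. Nothing above depends on it, and its proof is in the Supplementary Material.

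\begin{proposition}\label{p:linear}
Every unbiased statistical algorithm with $m$ queries satisfies $\sum_S\pi_S\le3+4\theta^2m$.
\end{proposition}

Conversely, $O(\theta^{-2}N\log N)$ queries find $S$, by estimating the mean of each parity separately. So for fixed $d$ and $c$, the query complexity of this family is $p^{d+1}$ up to a logarithmic factor.

\section*{Supplementary material}

\subsection*{Proof of Proposition~\ref{p:linear}}

We follow the scheme of~\cite{Shamir,ACST}, but measure progress by triangular discrimination. Yehudayoff~\cite{Yehudayoff} used this kind of measure to avoid a square-root loss in communication complexity.

By averaging over its coins, we may assume that the algorithm is deterministic. Run it on $U$, and let $\widehat G$ be its output. Let $A_t\subseteq\mathcal X$ be the set on which the $t$th query $f_t$ takes the value that was returned, and define
\[
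\eps_{S,t}=\frac{P_S(A_t)}{U(A_t)}-1>-1,\qquad L_{S,t}=\prod_{i\le t}(1+\eps_{S,i}).
\]
Thus $L_{S,t}$ is the likelihood ratio of the first $t$ answers under $P_S$ and under $U$.

Write $\E_t$ for expectation given the first $t-1$ answers. Given those answers, $A_t$ equals each of the at most two nonempty level sets $A$ of $f_t$ with probability $U(A)$. Hence $\E_t\,\eps_{S,t}=0$. Bessel's inequality, for the $\chi_S$ together with the constant function, gives $\sum_SU(\ind_A\chi_S)^2\le U(A)-U(A)^2$. Therefore
\[
\sum_S\E_t\,\eps_{S,t}^2=\theta^2\sum_A\frac{\sum_SU(\ind_A\chi_S)^2}{U(A)}\le\theta^2\sum_A\big(1-U(A)\big)\le\theta^2.
\]

Let $\phi(x)=\frac{(x-1)^2}{x+1}=x-3+\frac4{x+1}$. For $x>0$ and $\eps>-1$,
\[
\phi\big(x(1+\eps)\big)-\phi(x)-x\phi'(x)\eps=\frac{4x^2\eps^2}{(1+x)^2\big(1+x(1+\eps)\big)}\le4\eps^2.
\]
Apply this with $x=L_{S,t-1}$ and $\eps=\eps_{S,t}$. The linear term has mean zero, so $\sum_S\E\,\phi(L_{S,t})$ starts at zero and grows by at most $4\theta^2$ with each query. Since $\phi\ge0$ and $x\le3+\phi(x)$, we conclude that
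\[
\sum_S\pi_S=\sum_S\E\big[L_{S,m}\ind\{\widehat G=K_S\}\big]\le3\sum_S\P(\widehat G=K_S)+\sum_S\E\,\phi(L_{S,m})\le3+4\theta^2m.
\]
This proves the proposition. \qed

\end{document}
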